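\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\ar}{\leftarrow}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\SM}{\mathrm{SM}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Br}{\mathfrak{B}}
\newcommand{\K}{\mathcal{K}}

\title{Head Projection for Disjunctive Logic Programs\\ and its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projection rewriting lowers the number of variables per rule and yields a
conservative extension, but it applies only to variables that are absent from
the head. We show how to project variables out of disjunctive heads as well.
A rule of treewidth $w-1$ with at most $r$ variables in each head atom can be
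replaced, within any program, by rules with at most $w+r$ variables. For all
$r\ge1$ and $w\ge\max(r,2)$ this bound is optimal in the worst case, even among
arbitrary modular programs. We also determine the exact optimum, among
replacements valid within any program, for every safe rule with a nonempty head
and without function symbols, equality, propositional atoms or repeated
predicates. The lower bounds concern conservative extensions as defined by
Harrison and Lierler, which must be correct on all interpretations, including
infinite ones.
\end{abstract}

\section{Introduction}

Most answer set solvers begin by grounding their input. Over $n$ constants, a
rule with $k$ variables has $n^k$ instances, so the largest number of variables
in a rule, which we call the {\em width} of a program, is worth minimizing. The
standard tool is projection, which moves part of a rule body into the definition
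of a new predicate. \citet[Theorem~6]{hl16} proved that projection produces a
conservative extension: the stable models before and after are in 1-1
correspondence. Their theorem requires the projected variables to be absent from
the head. It therefore says nothing about the rule
\begin{equation}\label{eq:path}
a(X_1);\dots;a(X_m)\ar e(X_1,X_2),\dots,e(X_{m-1},X_m),
\end{equation}
which describes the minimal sets of vertices that meet every walk with $m$
vertices. In this paper we determine how far that restriction can be lifted.

To see the idea, consider the rule
$$a(X);b(Y);c(Z)\ar e(X,Y),f(Y,Z),\no\no b(Y).$$
Within any program that does not contain $t$, it can be replaced by
$$
\begin{array}{l}
t(Y);c(Z)\ar f(Y,Z),\no\no b(Y).\\
a(X);b(Y)\ar e(X,Y),t(Y),\no\no b(Y).\\
t(Y)\ar b(Y).
\end{array}
$$
In a stable model $t$ coincides with $b$, so no model is duplicated. When the
minimality test removes $b(Y)$, the atom $t(Y)$ becomes free to record which half
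of the disjunction holds. We call $b(Y)$ a {\em tether}. Every rule is
equivalent to a constraint together with rules that have tethers, and in this
way rule~\eqref{eq:path} can be brought to width~$3$ for every~$m$.

Let $w-1$ be the treewidth of a rule and $r$ the largest number of variables in
one of its head atoms. We prove three results.
\begin{itemize}
\item Every rule has a replacement of width at most $w+r$ that is valid within
any program. We call the construction {\em head projection}.
\item For safe rules with nonempty heads and without function symbols, equality,
propositional atoms or repeated predicates, head projection attains the least
width of any such replacement. This width is given by a variant of treewidth.
\item For all $r\ge1$ and $w\ge\max(r,2)$, some one-rule module with these
parameters has no conservative extension of width below $w+r$, even if we may
use any number of modules and auxiliary predicates.
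\end{itemize}
The lower bounds are unconditional, and they allow the rewritten program to use
disjunction, unstratified negation and equality. Their proofs use countably
infinite interpretations.

Rule decomposition along tree decompositions is due to \citet{mw12} and is
implemented in {\sc lpopt} \citep{bmw16}. That method keeps all head variables in
one bag, and the generalization of projection by \citet{lie19} also excludes head
variables. Body-decoupled grounding translates normal programs into ground
disjunctive programs, and disjunctive programs into ground epistemic programs
\citep{bhw22,bhw23}. Its output depends on the domain, whereas ours is a
first-order program in the original language. Head projection combines classical
clause splitting \citep{cs03} with a local form of saturation \citep{eg95}.

The closest lower bound that we know is by \citet{bc17}, who showed that
first-order logic saves no variables in expressing an existential positive query.
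That result does not cover auxiliary predicates or minimality, which is the
source of the term $r$ here. Our proofs borrow four ideas: uniquely determined
relations are invariant under automorphisms \citep{dhk95}; brambles yield lower
bounds on variables \citep{abd07}; relations for the pieces of a forbidden
pattern restore amalgamation \citep{css99,hn19}; and Ramsey theory makes
arbitrary witnesses symmetric \citep{bpt13}.

Sections~\ref{sec:programs} and~\ref{sec:ce} recall the definitions we need.
Section~\ref{sec:hp} introduces head projection, and Sections~\ref{sec:exact}
and~\ref{sec:modules} state the two lower bounds. Proofs are in the appendix.

\section{Review: Traditional Programs and Operator SM}\label{sec:programs}

A {\em traditional program} is a finite set of rules
\begin{equation}\label{eq:rule}
h_1;\dots;h_m\ar\mathit{Body},
\end{equation}
where the $h_i$ are atoms and $\mathit{Body}$ is a list of literals of the forms
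$a$, $\no a$ and $\no\no a$. Equality may occur in bodies. A program is
identified with the conjunction of the universal closures of its rules, and
$\pi(F)$ is the set of predicate symbols of $F$ other than equality. Object
constants count as function symbols. A rule is {\em safe} if each of its
variables occurs in an unnegated body atom. We assume safety only where we say
so.

The {\em items} of a rule $R$ are its head atoms and its body literals. In the
{\em graph} of $R$, two variables are adjacent if they occur in a common item. A
{\em tree decomposition} of a graph labels the nodes of a tree with sets of
vertices, called bags, so that each edge lies in a bag and the bags containing
any given vertex form a nonempty subtree. Every clique then lies in a bag. By
$w(R)$ we denote the least $k$ such that the graph of $R$ has a tree
decomposition with bags of size at most $k$, that is, its treewidth plus one. By
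$r(R)$ we denote the largest number of variables in one head atom, or $0$ if
there is none.

We identify an interpretation with its set of true atoms over its universe. When
we write $U\subseteq I$, the universes and functions of $U$ and $I$ agree. A
valuation of variables {\em violates} a rule in $(U,I)$ if it makes the unnegated
body atoms true in $U$, the other body literals true in $I$, and all head atoms
false in $U$. We write $(U,I)\models F$ if $I\models F$ and no rule of $F$ is
violated in $(U,I)$.

For traditional programs, the operator SM of \citet{fll11} has the following
description. An interpretation $I$ satisfies $\SM_\bp[F]$ iff $I\models F$ and
there is no $U\subsetneq I$, differing from $I$ only on the predicates $\bp$, such
that $(U,I)\models F$. The next fact is immediate from the definitions.

\begin{observation}\label{obs:local}
Let $F$ be function-free and of width at most $k$, where $k\ge1$. The condition
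$(U,I)\models F$ is inherited by restrictions to subsets of the universe. It
holds whenever it holds on all subsets with at most $k$ elements.
\end{observation}

\section{Review: Conservative Extensions}\label{sec:ce}

Following \citet{hl16}, a {\em def-module} is a formula $\SM_\bp[F]$ in which $F$
is a traditional program. A {\em modular program} is a finite set of def-modules,
and its stable models are the interpretations that satisfy all of them. A formula
or modular program is a {\em conservative extension} of another if its signature
adds only predicate symbols and restriction to the smaller signature is a
bijection between their models.

Let $G$ be a traditional program whose signature is that of a rule $R$ together
with {\em auxiliary} predicates $\bq$. We say that $G$ {\em replaces} $R$ if
$$\SM_{\bp,\bq}[F\land G]\ \text{ is a conservative extension of }\
\SM_\bp[F\land R]$$
for every traditional program $F$ that contains no member of $\bq$ and every
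$\bp\subseteq\pi(F\land R)$. This is the property that Harrison and Lierler
establish for projection. By their Theorem~1, it implies that the answer sets of
$F\land G$ and $F\land R$ are in 1-1 correspondence whenever these programs
contain an object constant.

The quantification over $F$ can be removed by the usual argument for strong
equivalence \citep{lpv01}.

\begin{prop}\label{prop:crit}
Program $G$ replaces $R$ iff the following conditions hold.
\begin{enumerate}
\item[(a)] $\SM_\bq[G]$ is a conservative extension of the first-order
sentence~$R$. For $I\models R$, let $\widehat I$ be the expansion of $I$ that
satisfies $\SM_\bq[G]$.
\item[(b)] For every $I\models R$ and $U\subseteq I$, we have $(U,I)\models R$
iff $(X,\widehat I\,)\models G$ for some expansion $X\subseteq\widehat I$ of $U$.
\end{enumerate}
\end{prop}

\section{Head Projection}\label{sec:hp}

A {\em tether} of a rule $Q$ is a head atom $h$ such that $\no\no h$ occurs in
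the body. A {\em tethered decomposition} of $Q$ consists of a finite tree, sets
of variables $\rho(t)\subseteq\beta(t)$ for each node $t$, and a placement of
each item at a node, such that
\begin{itemize}
\item the variables of an item placed at $t$ belong to $\rho(t)$;
\item for each variable $x$, the nodes $t$ with $x\in\rho(t)$ form a subtree;
\item if head atoms are placed on both sides of an edge $tt'$, then
$\beta(t)\cap\beta(t')$ contains all variables of some tether.
\end{itemize}
Its {\em width} is the largest size of a set $\beta(t)$. Thus $\rho$ is an
ordinary tree decomposition and $\beta$ makes room for tethers. No connectedness
is required of $\beta$. By $\tau(Q)$ we denote the least width of a tethered
decomposition of $Q$.

Given a tethered decomposition, choose as its root a node that holds a head atom,
or any node if the head is empty. For each node $t$ with a parent $t'$, let $q_t$
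be an atom with a new predicate symbol whose arguments are the variables in
$\beta(t)\cap\beta(t')$. Call such a node {\em tied} if a head atom is placed in
its subtree. For tied $t$, choose a tether $g_t$ whose variables are among the
arguments of $q_t$. The result of {\em head projection} consists of the rules
\begin{equation}\label{eq:node}
q_t;\ \mathit{Head}_t\ \ar\ \mathit{Body}_t,\ \no\no g_t
\end{equation}
for all nodes $t$, and the rules $q_t\ar g_t$ for all tied nodes $t$. Here
\begin{itemize}
\item $\mathit{Head}_t$ lists the head atoms placed at $t$ and the atoms $g_u$
for the tied children $u$ of $t$;
\item $\mathit{Body}_t$ lists the body literals placed at $t$ and the atoms $q_u$
for all children $u$ of $t$;
\item $q_t$ is omitted at the root, and $\no\no g_t$ is omitted unless $t$ is
tied.
\end{itemize}
The variables of rule~\eqref{eq:node} belong to $\beta(t)$. When all head atoms
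are placed at the root, no node is tied and we recover ordinary rule
decomposition.

\begin{theorem}\label{thm:hp}
For every rule $Q$ and every tethered decomposition of $Q$, the result of head
projection replaces $Q$.
\end{theorem}

Tethers can be created by distinguishing cases. Let $R$ be rule~\eqref{eq:rule}.
For $J\subseteq\{1,\dots,m\}$, let $R_J$ be the rule whose head consists of the
$h_i$ with $i\in J$ and whose body is
$$\mathit{Body},\quad \no\no h_i\ \ (i\in J),\quad \no h_i\ \ (i\notin J).$$
A valuation violates $R$ in $(U,I)$ iff it violates $R_J$, where $J$ indexes the
head atoms that it makes true in $I$. Hence $R$ and the conjunction of all $R_J$
are satisfied by the same pairs $(U,I)$. Define
$$\theta(R)=\max_J\ \tau(R_J).$$
Adding the variables of one tether to every bag of an ordinary tree decomposition
makes it tethered, and $R_\emptyset$ needs no tether. So
$$w(R)\le\theta(R)\le w(R)+r(R).$$
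Applying Theorem~\ref{thm:hp} to the rules $R_J$ one after another gives the
following.

\begin{cor}\label{cor:upper}
Every rule $R$ is replaced by a traditional program of width at most $\theta(R)$,
and hence at most $w(R)+r(R)$.
\end{cor}

The bound $w(R)+r(R)$ does not need $2^m$ cases. Rule $R$ is also equivalent to
$R_\emptyset$ together with the $m$ rules obtained from $R$ by adding one literal
$\no\no h_i$ to the body. Head projection of these $m+1$ rules gives a
replacement of polynomial size. For rule~\eqref{eq:path} it has width $3$ and
$O(m^2)$ rules, so the number of ground instances falls from $n^m$ to
$O(m^2n^3)$.

\section{Relating Replacements and Tethered Decompositions}\label{sec:exact}

We call a rule {\em plain} if it is safe, its head is nonempty, it contains
neither function symbols nor equality, each of its atoms contains a variable, and
no predicate symbol occurs in it twice. Negation and double negation are allowed.

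\begin{theorem}\label{thm:exact}
For every plain rule $R$, the least width of a traditional program that replaces
$R$ is $\theta(R)$.
\end{theorem}

Thus, for plain rules, no other use of auxiliary predicates can avoid the cost of
tethers. For example, let $R$ be
$$a(X);c(Z)\ar e(X,Y),f(Y,Z),$$
so that $w(R)=2$. Suppose that $R_{\{1,2\}}$ had a tethered decomposition of
width~$2$. On the path between the nodes that hold $e(X,Y)$ and $f(Y,Z)$, some
edge $tt'$ would have $\beta(t)\cap\beta(t')=\{Y\}$. This edge separates $a(X)$
from $c(Z)$ and has no tether. Therefore $\theta(R)=3$, and no program with two
variables per rule replaces $R$.

The proof explains where tethers come from. Condition~(a) of
Proposition~\ref{prop:crit} forbids the minimality test to remove auxiliary atoms
alone. On the interpretations we construct, it follows that the test can remove
an auxiliary atom only if its arguments include those of a removed head atom.
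Other auxiliary atoms carry no information about which head atoms were removed.

\section{Conservative Extensions of Entire Modules}\label{sec:modules}

A replacement has to work within every program. One might hope to do better by
rewriting a def-module as a whole, possibly into several modules. In the worst
case this does not help.

\begin{theorem}\label{thm:module}
Let $r\ge1$ and $w\ge\max(r,2)$. There is a function-free, negation-free rule $R$
with $w(R)=w$, $r(R)=r$ and a single head predicate $a$, such that every modular
program that is a conservative extension of $\SM_a[R]$ has width at least $w+r$.
\end{theorem}

The rule has variables $y_1,\dots,y_w$ and, for each $i\le w$ and $l\le r$, a
separate $r$-tuple of variables $\mathbf{x}^{il}$. Its head is the disjunction of
all atoms $a(\mathbf{x}^{il})$. Its body consists of all atoms
\begin{equation}\label{eq:hard}
e(y_i,y_j)\ \ (i<j),\qquad e(x^{il}_u,x^{il}_v)\ \ (u<v),\qquad
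e(y_i,x^{il}_l).
\end{equation}
Its graph is a $w$-clique to which $r$-cliques are attached by single edges, so
$w(R)=w$. By Corollary~\ref{cor:upper}, the bound $w+r$ is attained.

\section{Conclusion}

Variables can be projected out of disjunctive heads while preserving stable
models one-to-one in every context. The cost beyond an ordinary tree
decomposition is at most the number of variables in one head atom. This cost is
unavoidable in the worst case, and for plain rules head projection is exactly
optimal. We have not determined the optimum for individual rules with repeated
predicates or equality. We also leave open whether the lower bounds hold for
rewritings that need to be correct only on finite interpretations.

\appendix
\section{Appendix: Proofs of Theorems}

\subsection{Proof of Proposition~\ref{prop:crit}}

\begin{proof}
Assume (a), and let $F$ and $\bp$ be as in the definition of replacement. A model
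of $\SM_{\bp,\bq}[F\land G]$ satisfies $\SM_\bq[G]$, so it is $\widehat I$ for
some model $I$ of $F\land R$. For any model $I$ of $F\land R$, the expansion
$\widehat I$ fails to satisfy $\SM_{\bp,\bq}[F\land G]$ iff there is
$U\subsetneq I$, differing from $I$ only on $\bp$, such that $(U,I)\models F$ and
$(X,\widehat I\,)\models G$ for some expansion $X\subseteq\widehat I$ of $U$. The
case $U=I$ is excluded by (a). If (b) holds, this says that $I$ fails to satisfy
$\SM_\bp[F\land R]$. So (a) and (b) imply that $G$ replaces $R$.

Conversely, let $G$ replace $R$. Taking $F$ and $\bp$ empty gives (a).
Condition~(b) is trivial for $U=I$. For $U\subsetneq I$, let $\bp=\pi(R)$ and let
$F$ consist of the rules
$$p(\mathbf{x})\ar p^0(\mathbf{x}),\qquad
p(\mathbf{x})\ar p^1(\mathbf{x}),\ p_1(\mathbf{y}),\ \no p_1^0(\mathbf{y})
\qquad(p,p_1\in\bp),$$
where the predicates with superscripts are new. Interpret each $p^0$ as $p$ is
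interpreted in $U$, and each $p^1$ as $p$ is interpreted in $I$. The only sets
$U_1\subseteq I$ of $\bp$-atoms with $(U_1,I)\models F$ are then $U$ and $I$.
Hence $I$ fails to satisfy $\SM_\bp[F\land R]$ iff $(U,I)\models R$. By the
previous paragraph, $\widehat I$ fails to satisfy $\SM_{\bp,\bq}[F\land G]$ iff
$U$ has an expansion as in~(b). These two failures are equivalent because $G$
replaces $R$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hp}}

\noindent{\bf Theorem~\ref{thm:hp}.} {\em For every rule $Q$ and every tethered
decomposition of $Q$, the result of head projection replaces $Q$.}

\begin{proof}
Let $G$ be the result, and let $U\subseteq I$ interpret the signature of $Q$.
Auxiliary atoms are not negated in $G$, so violation of a rule of $G$ depends
only on $I$ and an expansion of $U$. Say that a valuation {\em fires} node $t$ if
it violates rule~\eqref{eq:node} with $q_t$ deleted from the head.

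Define an expansion $U^I$ of $U$ from the leaves upward. An instance of $q_t$ is
true if it comes from a valuation that fires $t$ or, for tied $t$, makes $g_t$
true in $U$. Firing is monotone in the auxiliary atoms. So $U^I$ is the least
expansion in which no rule of $G$ is violated, except possibly the rule for the
root.

We claim that the root is fired in $U^I$ iff $Q$ is violated in $(U,I)$. If $s$
violates $Q$, then $s$ makes every tether true in $I$ and false in $U$. By
induction from the leaves, $s$ fires every node.

For the converse we show by induction that if $s$ fires $t$, then $s|_{\rho(t)}$
extends to a valuation that makes all body literals in the subtree of $t$ true
and all head atoms there false. Let $u$ be a child of $t$. Then $s$ makes $q_u$
true. If $u$ is tied, then $s$ makes $g_u$ false, because $g_u$ belongs to
$\mathit{Head}_t$. Hence $u$ is fired by a valuation that agrees with $s$ on
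$\beta(u)\cap\beta(t)$, and in particular on $\rho(u)\cap\rho(t)$. The valuations
that the induction hypothesis gives for the children fit together with
$s|_{\rho(t)}$, since $\rho$ is a tree decomposition. This proves the claim.

Consequently, $U$ has an expansion that violates no rule of $G$ iff $Q$ is not
violated in $(U,I)$, and then $U^I$ is the least one. Taking $U=I$ gives
condition~(a), with $\widehat I=I^I$. For (b) it remains to check that
$U^I\subseteq I^I$. If $t$ is tied and $q_t$ is true in $U^I$, then $g_t$ is true
in $I$, so $q_t$ is true in $I^I$. If a non-root node $t$ is not tied, then all
rules in its subtree have a single head atom, and the inclusion follows by
induction.
\end{proof}

\subsection{Results Used in the Lower Bounds}

{\bf Fra\"iss\'e limits} \citep[Chapter~7]{hod93}. A hereditary class of finite
structures of a finite signature with joint embedding and amalgamation has a
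countable {\em limit} with the following properties. Its finite substructures are
the members of the class. Every isomorphism between finite substructures extends
to an automorphism. If $M$ is the union of a countable chain of members of the
class, then every embedding of a finite substructure of $M$ into the limit
extends to $M$.

\medskip\noindent
{\bf Ramsey classes.} A class is {\em Ramsey} if for all members $A,B$ there is a
member $C$ such that every 2-coloring of the copies of $A$ in $C$ is constant
within some copy of $B$. A relational structure is {\em irreducible} if any two
distinct elements occur in a common fact. A {\em homomorphism-embedding} is a
homomorphism that is an embedding on every irreducible substructure.
\begin{enumerate}
\item[(R1)] Take the finite structures that omit a given set of irreducible
structures, and equip them with arbitrary linear orders. The resulting class is
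Ramsey \citep{nr77}.
\item[(R2)] Let $\K$ be a hereditary class of finite linearly ordered structures
with strong (that is, disjoint) amalgamation. Suppose that for some $n$, a finite
structure has a homomorphism-embedding into a member of $\K$ whenever it has one
into a linearly ordered structure and each of its substructures with at most $n$
elements has one into a member of $\K$. Then $\K$ is Ramsey
\citep[Theorem~2.1]{hn19}.
\item[(R3)] The automorphism group of the limit of a Ramsey class of ordered
structures has a fixed point in every continuous action on a nonempty compact
Hausdorff space \citep{kpt05}. So does the pointwise stabilizer of a finite set in
this group \citep{bpt13}.
\end{enumerate}
A product of two groups with this fixed point property has it too, since the
second acts on the fixed points of the first. We apply (R3) to closed invariant
sets of interpretations on a countable universe, with the product topology.

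\medskip\noindent
{\bf Brambles} \citep{st93}. A {\em bramble} in a graph is a family of nonempty
connected vertex sets, any two of which have a connected union. Its {\em order}
is the least size of a set that meets all members. In every tree decomposition,
some bag meets all members of a given bramble. A graph that has no tree
decomposition with bags of size at most $k$ has a bramble of order greater
than~$k$.

\subsection{Proof of Theorem~\ref{thm:exact}}

\noindent{\bf Theorem~\ref{thm:exact}.} {\em For every plain rule $R$, the least
width of a traditional program that replaces $R$ is $\theta(R)$.}

\medskip
The upper bound is Corollary~\ref{cor:upper}. Suppose that $G$ replaces $R$ and
has width $k<\theta(R)$. Then $G$ is function-free, and $k\ge1$ because $G$
contains the predicates of $R$. Since $\tau(R_\emptyset)=w(R)\le\tau(R_J)$ for
all $J$, there is a nonempty $J$ with $\tau(R_J)>k$.

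Let $V$ be the set of variables of $R$, let $T_i$ be the set of variables of
$h_i$, and let $W=\bigcup_{i\in J}T_i$. The atoms $h_i$ with $i\in J$ are the
{\em $J$-items}, and the other items of $R$ are {\em ordinary}. Let $H$ be the
graph of $R$, and let $H^+$ be $H$ with $W$ made into a clique. For
$C\subseteq V$, let $N(C)$ be the set of $H$-neighbors of $C$ outside $C$. An item
{\em meets} $C$ if it has a variable in $C$.

The elements of the structures below have {\em colors} in $V$. An
{\em assignment} on $S\subseteq V$ maps each $x\in S$ to an element of color $x$.
We use the same letter for an assignment and its restrictions.

We shall contradict condition~(b). Step~1 builds an interpretation whose
auxiliary atoms we know. Steps~2 and~3 describe small parts of a violation of $R$
so that each part also occurs in a structure without violations. Step~4 copies
auxiliary atoms from such structures and shows that the copies fit together.

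\subsubsection*{Step 1: Worlds}

A {\em sort} is a pair $(\Br,b)$, where $\Br$ is a bramble of order greater than
$k$ in $H^+$ and $b\in\Br$. A {\em token graph} is a graph whose vertices, called
tokens, each have a sort. It is {\em sparse} if there is no $\Br$ for which some
clique contains tokens of all sorts $(\Br,b)$, $b\in\Br$. A {\em world} consists
of
\begin{itemize}
\item a token graph and a set of colored elements;
\item for each element of color $x$ and each sort $(\Br,b)$ with $x\in b$, one
token of that sort, which the element {\em carries};
\item for each ordinary item, a set of assignments on its variables, called
{\em good}.
\end{itemize}
Good assignments must be {\em compatible}. This means that tokens of sorts
$(\Br,b)$ and $(\Br,b')$ carried by elements in the range are equal if $b=b'$ and
adjacent otherwise.

A world is sparse if its token graph is. A set of elements {\em generates} the
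subworld formed by these elements and the tokens they carry. Any set of at most
$k$ elements generates a sparse world, because its colors miss a member of each
$\Br$.

Finite worlds amalgamate by taking unions, and so do finite sparse worlds. Let
$Z$ be the limit of the former class and $Y$ the limit of the latter. By the
extension property of $Z$,
\begin{equation}\label{eq:cover}
\text{every set of at most $k$ elements of $Z$ lies in a copy of $Y$ in $Z$.}
\end{equation}
Consider the finite world with one element of each color and one token of each
sort, in which all tokens are adjacent and all assignments are good. It embeds
into $Z$. So there is a compatible assignment $s_0$ on $V$ in $Z$ that is good
for all ordinary items.

A world $M$ determines an interpretation $I(M)$ on its elements. The predicate of
an unnegated or doubly negated body literal holds exactly on the tuples given by
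good assignments. The predicate of any other ordinary item fails exactly on those
tuples. The predicates of $J$-items hold everywhere. This is well defined because
no predicate occurs twice, and $I(M)\models R$ because $J\ne\emptyset$.

The expansion $\widehat{I(Y)}$ is unique, so it is invariant under the
automorphisms of~$Y$. Its auxiliary atoms have at most $k$ distinct arguments,
since any other atom occurs in no instance of a rule of $G$ and could be removed.
For a world $M$, expand $I(M)$ to $I^+(M)$ as follows. An auxiliary atom is true
if it has at most $k$ distinct arguments and some embedding into $Y$ of the world
they generate maps it into $\widehat{I(Y)}$. The choice of embedding is
immaterial. Embeddings of worlds are embeddings of these interpretations, and
$I^+(Y)=\widehat{I(Y)}$. Moreover,
\begin{equation}\label{eq:Z}
I^+(Z)=\widehat{I(Z)}.
\end{equation}
Indeed, $I^+(Z)\models G$ by~\eqref{eq:cover}. Suppose that $(X,I^+(Z))\models G$,
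where $X$ omits some auxiliary atoms and no others. Restricting to a copy of $Y$
that contains the arguments of an omitted atom contradicts
$I^+(Y)\models\SM_\bq[G]$.

\subsubsection*{Step 2: Records}

A {\em record} is a linearly ordered set of colored elements together with a set
of {\em good} assignments for every item, $J$-items included, and a set $P_C$ of
assignments on $N(C)$ for every nonempty $C\subseteq V$. Informally, the fact
$P_C(s)$ allows $s$ to have an extension that is good for all items meeting $C$.
The $0$-ary fact $P_V$ stands for a violation of $R$.

A {\em split} $(A;C_1,\dots,C_n)$ of $C$ writes $C$ as a disjoint union of a
possibly empty set $A$ and $n\ge0$ nonempty {\em parts} $C_j$, with no edge of $H$
between different parts. Then $N(C_j)\subseteq A\cup N(C)$. An assignment $s$ on
$A\cup N(C)$ {\em passes} the split if all facts $P_{C_j}(s)$ hold and $s$ is good
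for every item that meets $C$ but no part. A record is {\em closed} if $P_C(s)$
holds whenever $s$ passes a split of $C$.

The {\em closure} of a record adds all these facts $P_C(s)$ at once. It is
closed, because a part can be replaced by the split that produced its fact. For a
set $\nu$ of $0$-ary facts, let $\K_\nu$ be the class of finite closed records
whose $0$-ary facts are exactly $\nu$. We treat $\nu$ as a parameter rather than
as part of the signature.

\begin{lemma}\label{lem:ramsey}
Each nonempty class $\K_\nu$ is hereditary, has strong amalgamation (also over
the empty record), and is Ramsey.
\end{lemma}

\begin{proof}
Heredity is clear. Let $M_1,M_2\in\K_\nu$ agree on their intersection. Take their
union, extend the order linearly, and form the closure. By symmetry it suffices
to show that no new fact has all its arguments in $M_1$.

Let $s$ pass the split $(A;C_1,\dots,C_n)$ of $C$ in the union, with
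$s(N(C))\subseteq M_1$. Let $A'=\{x\in A: s(x)\notin M_1\}$. If $A'$ is empty,
then $s$ passes the split in $M_1$. Otherwise let $C'$ be the union of $A'$ and
the parts adjacent to $A'$. A fact or good assignment that involves an element of
$s(A')$ comes from $M_2$. Every variable in $N(C')$ lies, together with a variable
of $A'$, in some $N(C_j)$ or in an item for which $s$ is good. Hence
$s(N(C'))\subseteq M_1\cap M_2$, and in $M_2$ the assignment $s$ passes the split
of $C'$ into $A'$ and the parts adjacent to it. So $P_{C'}(s)$ holds in $M_2$, and
therefore in $M_1$. Now, in $M_1$, the assignment $s$ passes the split of $C$ into
$A\setminus A'$, the part $C'$ and the remaining parts. Thus $P_C(s)$ holds in
$M_1$.

We verify the hypothesis of (R2) with $n=|V|$. Let $M$ be a structure as
described there. Its order relation is acyclic and is linear on every irreducible
substructure. Each element has one color and all facts respect colors, since
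these conditions concern irreducible substructures with at most $n$ elements.
Extend the order linearly, add $\nu$, and form the closure.

Suppose that $s$ passes a split of $C$ and that $s(N(C))$ is empty or lies in an
irreducible substructure of $M$. Let $f$ be a homomorphism-embedding of the range
of $s$ into a member of $\K_\nu$. There $f\circ s$ passes the split, so
$P_C(f\circ s)$ holds. The set $s(N(C))$ is linearly ordered in $M$, so $f$ is an
embedding on it. Hence $P_C(s)$ held already. Therefore the closure belongs to
$\K_\nu$, and the identity is a homomorphism-embedding of $M$ into it.
\end{proof}

\subsubsection*{Step 3: Records on Tethered Sets}

Fix linear orders on the elements and on the tokens of $Z$. In $Z$, declare
$s_0|_{T_i}$ to be the only good assignment for the $J$-item $h_i$. A set $E$ of
elements of $Z$ is {\em tethered} if $|E|\le k$ and $s_0(T_i)\subseteq E$ for some
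$i\in J$. For each tethered $E$ we define a record $\sigma(E)$ on $E$, with the
order and the good assignments of $Z$. The $P$-facts of these records form the
least family that satisfies three conditions.
\begin{enumerate}
\item[(i)] Let $C\cap W=\emptyset$, and let $s$ be an assignment on $C\cup N(C)$
in $Z$ that is good for all items meeting $C$ and whose range generates a sparse
world. If $s(N(C))\subseteq E$, then $P_C(s)$ holds in $\sigma(E)$.
\item[(ii)] Each $\sigma(E)$ is closed.
\item[(iii)] If $E\cap E'$ is tethered, then each $P$-fact of $\sigma(E')$ with
arguments in $E\cap E'$ holds in $\sigma(E)$.
\end{enumerate}

\begin{lemma}\label{lem:safe}
No record $\sigma(E)$ contains $P_V$.
\end{lemma}

\begin{proof}
Otherwise $P_V$ has a finite derivation tree. Each node $t$ derives a fact about a
set $C_t$ in a record $\sigma(E_t)$, by one of the three conditions. Let
$\beta(t)$ be the set of colors in $E_t$. Let $\rho(t)=A\cup N(C_t)$ if $t$
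applies (ii) to a split $(A;\dots)$, and let $\rho(t)=N(C_t)$ otherwise. Then
$\rho(t)\subseteq\beta(t)$ and $|\beta(t)|\le k$. For adjacent nodes,
$E_t\cap E_{t'}$ is tethered, so
\begin{equation}\label{eq:adj}
\beta(t)\cap\beta(t')\supseteq T_i\quad\text{for some }i\in J.
\end{equation}

Call $C_t$ a {\em leaf set} if $t$ applies (i). The leaf sets and the sets $A$
partition~$V$. For each non-root node $t$, the set $N(C_t)$ is contained in
$\rho$ of the parent, and the two assignments agree on it. Hence the nodes whose
$\rho$ contains a given variable form a subtree, topped by the node whose set $A$
contains it. Variables of leaf sets occur in no $\rho(t)$. The assignments in the
derivation, including those used in (i), thus combine into one assignment $s$
on~$V$.

Follow an item down from the root for as long as it meets $C_t$. Either it meets
a leaf set, or it is checked at a node $t$ that applies (ii), and then its
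variables lie in $\rho(t)$. So $s$ is good for every item. In particular, $s$
agrees with $s_0$ on~$W$. The $J$-items are always of the second kind.

We next form a graph $H'$. For $x\in W$, consider the connected components of
$\{t:x\in\beta(t)\}$. To the component containing the nodes with $x\in\rho(t)$ we
attach the vertex $x$, and to each other component we attach a new copy of $x$.
Let $Q_t$ be the set of vertices attached to components that contain $t$. Obtain
$H'$ from $H$ by adding the copies and making every $Q_t$ a clique. The bags
$\rho(t)\cup Q_t$ have size at most $k$. Together with an additional bag
$L\cup N(L)$ below the node of each leaf set $L$, they form a tree decomposition
of~$H'$.

Suppose that $H'$ has a tree decomposition $\gamma$ with all bags of size at
most~$k$. At each of its nodes, take for $\rho$ the variables in the bag, and for
$\beta$ the bag with every copy replaced by its original. For each node $t$ of the
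derivation, choose a node $n_t$ whose $\gamma$-bag contains $Q_t$. Place a
$J$-item checked at $t$ at $n_t$, and place each body literal of $R_J$ at any node
whose bag contains its variables. An edge with head atoms on both sides separates
$n_t$ from $n_{t'}$ for some adjacent $t,t'$. Both bags at that edge then contain
$Q_t\cap Q_{t'}$, which supplies a tether by~\eqref{eq:adj}. This gives
$\tau(R_J)\le k$, a contradiction.

So $H'$ has a bramble $\Br'$ of order greater than $k$. Some bag of the first
decomposition meets all its members, and by size this bag is $L\cup N(L)$ for a
leaf set $L$. Copies are adjacent only to copies and to members of $W$, and $W$ is
a clique of $H^+$. Hence deleting the copies from a connected set of $H'$ leaves a
set that is empty or connected in $H^+$. It follows that
$$\Br=\{b\cap V: b\in\Br'\}$$
is a bramble of order greater than $k$ in $H^+$, all of whose members meet
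$L\cup N(L)$.

Let $x,y$ be equal or adjacent in $H^+$. Then $s(x)$ and $s(y)$ lie in the range
of a compatible assignment. If $x,y\in W$, this assignment is $s_0$. Otherwise
$x,y$ occur in a common ordinary item, for which $s$ is good. Consequently, for
each $b\in\Br$, all elements of $s(b)$ carry the same token of sort $(\Br,b)$, and
these tokens are pairwise adjacent. All of them are carried by elements of
$s(L\cup N(L))$. This contradicts the sparseness required in (i).
\end{proof}

\subsubsection*{Step 4: Transferring Auxiliary Atoms}

Let $\nu$ be the set of $0$-ary facts of some $\sigma(E)$. By
Lemma~\ref{lem:safe}, $P_V\notin\nu$. Let $D$ be the limit of $\K_\nu$, and let
$\Theta$ be the limit of the finite ordered sparse token graphs.

Define a world $B$ with token graph $\Theta$. Its elements are the pairs $(d,f)$,
where $d\in D$ and $f$ is a choice of tokens for an element of the color of $d$
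to carry. An assignment is good for an ordinary item if it is compatible and its
first components are good in $D$. It is good for a $J$-item if its first
components are good in $D$. For $M=B$ and $M=Z$, let $U(M)$ be $I(M)$ without the
instances of $J$-items given by good assignments.

The world $B$ is sparse and countable, so we may regard it as a subworld of~$Y$.
Obtain $U$ from $I(Y)$ by deleting the atoms of $I(B)\setminus U(B)$, and also all
atoms of unnegated body predicates that have an argument outside $B$. Since $R$
is safe, a valuation that violates $R$ in $(U,I(Y))$ is an assignment in $B$ that
is good for all items. Its first components would pass the split of $V$ with no
parts, giving $P_V\in\nu$. Hence $(U,I(Y))\models R$.

By condition~(b) and restriction to $B$, there is an expansion
$X\subseteq I^+(B)$ of $U(B)$ with $(X,I^+(B))\models G$. The set of such
expansions is closed and is invariant under
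$\mathrm{Aut}(D)\times\mathrm{Aut}(\Theta)$. By Lemma~\ref{lem:ramsey}, (R1) and
(R3), it has an invariant member $X_\nu$. Fix one for each $\nu$.

Now let $E$ be tethered, and let $\nu$ be the set of $0$-ary facts of
$\sigma(E)$. Embed $\sigma(E)$ into $D$, and embed the ordered graph of the tokens
carried by $E$ into~$\Theta$. Together these maps give an embedding $j$ of the
world generated by $E$ into $B$, which also preserves and reflects goodness for
$J$-items. Let $X_E$ be the interpretation on $E$ obtained by pulling $X_\nu$ back
along $j$. Since $X_\nu$ is invariant, $X_E$ does not depend on the two
embeddings. If $E_0\subseteq E$ is tethered, then $\sigma(E_0)$ is the restriction
of $\sigma(E)$ by (iii), so $X_{E_0}$ is the restriction of $X_E$.

\begin{lemma}\label{lem:full}
If $E$ is tethered and $E_0\subseteq E$ is not, then $X_E$ agrees with $I^+(Z)$ on
all atoms with arguments in $E_0$.
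\end{lemma}

\begin{proof}
Let $Y_1$ be a copy of $Y$ in $Z$ that contains $E_0$. Form a record on its
elements, with the order of $Z$, the good assignments of $Z$ for ordinary items,
no good assignments for $J$-items, and the $P$-facts of $\sigma(E)$ whose
arguments lie in $E_0$. This record agrees with $\sigma(E)$ on $E_0$, because
$E_0$ is not tethered.

Its closure adds no fact with arguments in $E_0$. To see this, let $s$ pass the
split $(A;C_1,\dots,C_n)$ of $C$, with $s(N(C))\subseteq E_0$. Let
$A'=\{x\in A:s(x)\notin E_0\}$, which we may assume to be nonempty. Each $N(C_j)$
is mapped into $E_0$, so no part is adjacent to $A'$. Thus $s$ is good for every
item that meets $A'$. These items must be ordinary, so $A'\cap W=\emptyset$. As
$s(N(A'))\subseteq E_0$ and $Y_1$ is sparse, (i) gives $P_{A'}(s)$ in $\sigma(E)$.
Hence $s$ passes $(A\setminus A';A',C_1,\dots,C_n)$ in $\sigma(E)$, and $P_C(s)$
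holds there already.

In particular, the $0$-ary facts of the closure are $\nu$. So the chosen embedding
of $E_0$ into $D$ extends to the closure. The chosen embedding of the tokens
carried by $E_0$ likewise extends to the ordered token graph of $Y_1$. Therefore
$j|_{E_0}$ extends to an embedding of $Y_1$ into $B$ whose image contains no good
assignment for a $J$-item. On this image, $X_\nu$ and $I^+(B)$ have the same
non-auxiliary atoms, and $I^+(B)$ is isomorphic to $\widehat{I(Y)}$. By
Observation~\ref{obs:local} and condition~(a), they coincide there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Expand $U(Z)$ to $X\subseteq I^+(Z)$ as follows. An auxiliary atom whose set of
arguments $E$ is tethered takes its value from $X_E$. Every other auxiliary atom
takes its value from $I^+(Z)$.

On a tethered set $E$, the interpretation $X$ equals $X_E$, by
Lemma~\ref{lem:full} and the remark before it. On any other set of at most $k$
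elements, it equals $I^+(Z)$. So $(X,I^+(Z))\models G$ by
Observation~\ref{obs:local}. By~\eqref{eq:Z} and condition~(b), we get
$(U(Z),I(Z))\models R$. But $s_0$ violates $R$ in this pair.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:module}}

\noindent{\bf Theorem~\ref{thm:module}.} {\em Let $r\ge1$ and $w\ge\max(r,2)$.
There is a function-free, negation-free rule $R$ with $w(R)=w$, $r(R)=r$ and a
single head predicate $a$, such that every modular program that is a conservative
extension of $\SM_a[R]$ has width at least $w+r$.}

\begin{proof}
Let $R$ be the rule with body~\eqref{eq:hard}, and let $n=w+r$. For a simple graph
$M$, let $I(M)$ interpret $e$ as adjacency and $a$ as the set of tuples that
enumerate $r$-cliques. Then $I(M)\models R$, and an instance with a true body has
all its head atoms true. There is such an instance with all head atoms equal to
$a(\mathbf{z})$ iff the $r$-clique $\mathbf{z}$ lies in an $n$-clique. Hence
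$I(M)\models\SM_a[R]$ iff every $r$-clique of $M$ lies in an $n$-clique. This
holds for the random graph $\Gamma$, the limit of all finite graphs.

Suppose that a modular program $P$ of width $k<n$ is a conservative extension of
$\SM_a[R]$. The stable model of $P$ that expands $I(\Gamma)$ is unique, and
therefore invariant under the automorphisms of $\Gamma$. Pulling it back along any
embedding into $\Gamma$ defines an expansion $I^+(M)$ for every countable graph
$M$, independently of the embedding. This expansion satisfies all rules of $P$.
Call $M$ {\em unstable} if $I^+(M)$ is not a stable model of $P$.

For a finite graph $D$ and $m\ge1$, consider the finite graphs that extend $D$ and
in which every $n$-clique with at least $m$ vertices in $D$ lies inside $D$. Order
the vertices outside $D$ linearly, and treat adjacency to each vertex of $D$ as a
unary predicate. The condition forbids only irreducible structures, so this class
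has amalgamation and is Ramsey by (R1). Let $M(D,m)$ be its limit, with $D$
included.

If $D$ is an $r$-clique, then $M(D,r)$ is unstable, because $D$ lies in no
$n$-clique. For $m=n$ the condition is empty, so every graph $M(D,n)$ is
isomorphic to $\Gamma$ and is not unstable. We obtain a contradiction from the
following claim: if $m<n$ and $M=M(D,m)$ is unstable, then $M(D',m+1)$ is
unstable for some $D'$.

Let $\SM_\bp[F]$ be a module of $P$ that fails in $I^+(M)$. A {\em witness} is an
interpretation $X\subseteq I^+(M)$ that differs from $I^+(M)$ only on $\bp$ and
satisfies $(X,I^+(M))\models F$. Some witness omits an atom $\alpha$ of $I^+(M)$.
This atom has at most $k$ distinct arguments. Otherwise its image could be removed
from $I^+(\Gamma)$ without affecting any instance of a rule. Let $D'$ be the
subgraph of $M$ induced by $D$ and the arguments of $\alpha$. By (R3), some
witness $X$ that omits $\alpha$ is invariant under the order-preserving
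automorphisms of $M$ that fix $D'$ pointwise.

We first show that $X$ agrees with $I^+(M)$ on every finite set $E$ with
$|E\cap D|<m$. Extend the graph on $E$ to a copy of $\Gamma$ using new vertices,
and make these vertices nonadjacent to $D\setminus E$. A clique that contains a
new vertex has fewer than $m$ vertices in $D$. So the resulting graph, with any
extension of the order, embeds into $M$ over $D\cup E$. Thus $E$ lies in a copy of
$\Gamma$ in $M$. On this copy $X$ omits nothing, since $I^+(\Gamma)$ is stable.

Let $M'=M(D',m+1)$. Order $M'\setminus D$ by an extension of the order that
$D'\setminus D$ has in $M$. Call $E\subseteq M'$ {\em heavy} if $|E|\le k$ and
$|E\cap D|\ge m$. For heavy $E$, an $n$-clique in $D'\cup E$ has at most $k-m$
vertices outside $D'$. It therefore has at least $n-k+m\ge m+1$ vertices in $D'$,
and so it lies inside $D'$, which is a subgraph of $M$. Hence the ordered graph
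$D'\cup E$ embeds into $M$ over $D'$. Let $X_E$ be the pullback of $X$ to $E$. By
invariance, it does not depend on the embedding.

Define $X'\subseteq I^+(M')$ as follows. An atom whose set of arguments $E$ is
heavy takes its value from $X_E$, and every other atom takes its value from
$I^+(M')$. By the previous two paragraphs, $X'$ equals $X_E$ on each heavy set
$E$, and it equals $I^+(M')$ on each other set of at most $k$ vertices. By
Observation~\ref{obs:local}, $(X',I^+(M'))\models F$. The interpretation $X'$
differs from $I^+(M')$ only on $\bp$. Finally, the arguments of $\alpha$ form a
heavy subset of $D'$, so $X'$ omits $\alpha$. Therefore $M'$ is unstable.
\end{proof}

\end{document}
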